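# Optimal Universalization of Adversarial Attacks for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, Deshpande, Subrahmanyam and Balasubramanian showed that, under a halfspace assumption, an input-dependent attack of norm $\epsilon$ can be replaced by one universal direction of norm $\epsilon/\delta$. The fooling rate drops by at most $(1-\lambda_1)/(1-\delta^2)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the second moment matrix of the attack directions. We determine the best possible worst-case loss, up to an absolute constant, for every spectrum and every $\delta$. It is obtained by replacing $1-\lambda_1$ with
$$\min_{k\ge1}\Big\{\sum_{i>k}\lambda_i+\delta\Big(\sum_{i=2}^k\lambda_i^{2/3}\Big)^{3/2}\Big\},$$
and it is attained by a weighted random combination of singular vectors. With only $m$ test examples, the additional loss is governed by $\sum_{i\ge2}\lambda_ie^{-\Theta(m\lambda_i)}$. This bound needs no eigengap, does not involve the dimension, and is optimal for every spectrum in high dimension. We also determine the norm needed to guarantee a small fooling rate.

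## 1 Introduction

An adversarial attack changes the prediction of a classifier $f$ on an input $x$ by adding a small vector $\mathcal A(x)$ [18]. FGSM [6] and DeepFool [15] compute a new vector for each input. A universal attack [13] must commit to one vector before it sees the input.

Kamath et al. [9] connect the two notions. Their SVD-Universal algorithm normalizes the perturbations of a few test points and returns the top singular vector. Their main theorem bounds the resulting loss in fooling rate by $(1-\lambda_1)/(1-\delta^2)$. Their second theorem shows that, given an eigengap, $O(\lambda_1^{-1}\log d)$ examples approximate this vector to fixed accuracy in dimension $d$.

The fooling rate guaranteed in this way never exceeds $\lambda_1$, however large the perturbation is. This leaves two questions. (a) What is the best guarantee that the whole spectrum provides? (b) How many test examples are needed to reach it? Our answers are as follows.

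- We prove a family of bounds indexed by the number $k$ of singular vectors used. Its first member is the main theorem of [9]. Unlike that bound, the best loss in the family tends to zero as the norm budget grows (Theorem 1).
- For every spectrum and every budget, we construct an instance on which no universal perturbation improves on our loss by more than a constant factor (Theorem 2).
- We prove matching upper and lower bounds for attacks that see only $m$ test examples (Theorem 3).
- A constant factor in the loss matters when the fooling rate is small. For this regime we give a separate characterization, which is accurate to a factor $1\pm\eta$ in the fooling rate itself (Theorem 4).

## 2 Related Work

Besides [9], two results are closest to ours. Moosavi-Dezfooli et al. [14] assume that almost every attack direction has a projection of length at least $1-\xi$ on a fixed $k$-dimensional subspace. They show that a uniformly random direction in that subspace loses at most $\delta\sqrt{ek}/(1-\xi)$. The idea of randomizing inside a subspace is theirs. Dohmatob et al. [3] show that the projection on the top $k$ eigenvectors has length at least $\alpha$, except with probability $\sum_{i>k}\lambda_i/(1-\alpha^2)$. Their attacker may choose a different vector of the subspace for each input. An extension to subspaces is also remarked on in [9].

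Combining these two arguments gives a single direction with loss
$$O\Big(\min_k\Big\{\sum_{i>k}\lambda_i+\delta\sqrt k\Big\}\Big).\tag{1}$$
Together with the bound of [9], this is the best spectral guarantee we can extract from earlier work. Up to constants, our loss is never larger than either. It is polynomially smaller than both on power-law spectra (Section 5).

Khrulkov and Oseledets [10] use singular vectors of hidden-layer Jacobians, and Choi and Farnia [2] study principal components of gradients in a game-theoretic setting. Lei et al. [12] give a finite-sample bound for the latter method, which requires an eigengap and contains a factor $\log d$. The reconstruction error of empirical PCA is studied in [16, 17].

Our sampling arguments use Tropp's trace inequality [19] and a device of Hsu et al. [8] for removing the dimension. Our sampling term is a spectral analogue of Good's missing mass [5]. Our main quantity has the form of Holmstedt's formula [7] for the $K$-functional between $\ell_1$ and $\ell_{2/3}$. Theorem 4 is related in spirit to Klartag's work on directions with at least Gaussian tails [11].

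## 3 Weighted-SVD: A Method that Uses the Whole Spectrum

Let $X$ be a random input in $\mathbb R^d$, $d\ge2$. Let $f$ be a classifier and $\mathcal A$ an attack with $0<\|\mathcal A(x)\|\le\epsilon$. Vector norms are Euclidean and matrix norms are operator norms. Put
$$U=\frac{\mathcal A(X)}{\|\mathcal A(X)\|},\qquad M=\mathbb E[UU^T],\qquad \rho=\Pr\big(f(X+\mathcal A(X))\ne f(X)\big).$$
The matrix $M$ has orthonormal eigenvectors $v_1,\dots,v_d$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ that sum to $1$. We call any such sequence $\lambda$ a *spectrum*. For $0<\delta<1$, define
$$\tau_k=\sum_{i>k}\lambda_i,\qquad N_k=\sum_{i=2}^k\lambda_i^{2/3},\qquad K_\delta=\min_{1\le k\le d}\big\{\tau_k+\delta N_k^{3/2}\big\},\qquad H_m=\sum_{i\ge2}\lambda_ie^{-m\lambda_i}.$$
Since $N_1=0$ and $N_k^{3/2}\ge\sum_{i=2}^k\lambda_i$, we have
$$\delta\tau_1\le K_\delta\le\tau_1=1-\lambda_1.\tag{2}$$

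The fooling rates of a vector $u$ and of the direction $\pm u$ are
$$F(u)=\Pr\big(f(X+u)\ne f(X)\big),$$
$$F_\pm(u)=\Pr\big(f(X+u)\ne f(X)\ \text{ or }\ f(X-u)\ne f(X)\big).$$
The proof in [9] chooses the sign of $u$ separately for each input, so it bounds $F_\pm$. The result of [14] quoted above also concerns $F_\pm$. We state our guarantees for $F_\pm$ and explain in Section 6 why they settle the problem for $F$ too.

For $1\le k\le\operatorname{rank}M$ we define a random vector $w_k$. Let $w_1=v_1$. For $k\ge2$, let $\xi_2,\dots,\xi_k$ be independent and uniform on $[-1,1]$, and set
$$w_k=\frac{\sqrt3}{2}v_1+\frac12\sum_{i=2}^k\sqrt{a_i}\,\xi_iv_i,\qquad a_i=\frac{\lambda_i^{2/3}}{2N_k}+\frac1{2(k-1)}.\tag{3}$$
The $a_i$ sum to $1$, so $\|w_k\|\le1$ always.

> **Algorithm 1: Weighted-SVD**
>
> **Data:** attack directions $U_1,\dots,U_m$ of $m$ test examples, and a norm budget $\epsilon/\delta$.
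>
> 1. Compute the eigenvalues and eigenvectors of $\hat M=\frac1m\sum_jU_jU_j^T$ by an SVD of the matrix with rows $U_j$. Use them in place of those of $M$ below.
> 2. Let $k$ be the smallest minimizer of $\tau_k+8\delta N_k^{3/2}$.
> 3. Return $u=(\epsilon/\delta)w_k$.

Like SVD-Universal, the algorithm costs one SVD and needs no access to the model beyond the $m$ attack directions.

## 4 Theoretical Analysis of Weighted-SVD

We make the same halfspace assumption as [9]:

> If $f(x+\mathcal A(x))\ne f(x)$ and $\langle z,\mathcal A(x)\rangle\ge\|\mathcal A(x)\|^2$, then $f(x+z)\ne f(x)$.

An *instance* consists of an input distribution, a classifier and an attack that satisfy this assumption. Define
$$L_\delta(w)=\Pr\big(|\langle w,U\rangle|<\delta\big).$$
If $u=(\epsilon/\delta)w$ and $|\langle w,U\rangle|\ge\delta$, then $|\langle u,\mathcal A(X)\rangle|\ge\|\mathcal A(X)\|^2$. Hence
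$$F_\pm\big((\epsilon/\delta)w\big)\ge\rho-L_\delta(w).\tag{4}$$
The published results used below are stated as Facts A–D in the Appendix.

**Theorem 1.** *Consider any instance and any $0<\delta<1$. Let $k\le\operatorname{rank}M$ satisfy $\kappa_k:=(32k-31)\delta^2<1$. Then $u=(\epsilon/\delta)w_k$ has norm at most $\epsilon/\delta$, and*
$$\mathbb E\,F_\pm(u)\ \ge\ \rho-\frac{\sum_{i>k}\lambda_i}{1-\kappa_k}-12\,\delta\Big(\sum_{i=2}^k\lambda_i^{2/3}\Big)^{3/2}.\tag{5}$$
*The value of $k$ chosen by Step 2 of Algorithm 1, applied to $M$, satisfies these conditions and gives*
$$\mathbb E\,F_\pm(u)\ \ge\ \rho-\frac{17K_\delta}{1-\delta^2}.\tag{6}$$

For $k=1$, inequality (5) is exactly the main theorem of [9].

*Proof.* Write $\kappa=\kappa_k$ and define
$$B=12\delta N_k^{1/2}\sum_{i=2}^k\lambda_i^{-1/3}v_iv_i^T+\frac1{1-\kappa}\sum_{i>k}v_iv_i^T.$$
We claim that every fixed unit vector $z$ satisfies
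$$\Pr\big(|\langle w_k,z\rangle|<\delta\big)\le z^TBz.\tag{7}$$
Averaging over $z=U$ then gives $\mathbb E L_\delta(w_k)\le\operatorname{tr}(BM)=\tau_k/(1-\kappa)+12\delta N_k^{3/2}$. By (4), this proves (5).

Let $z_i=\langle z,v_i\rangle$ and $y=\sum_{i\le k}z_i^2$. If $y\le\kappa$, the right side of (7) is at least $1$. So assume $y>\kappa$. For $k=1$ the left side is then zero. For $k\ge2$, put $x_i=z_i/\sqrt y$ and $h=\sum_{i=2}^kx_i^2=1-x_1^2$.

Suppose first that $h\le1/2$. By Cauchy–Schwarz and $y>\kappa>16\delta^2$,
$$|\langle w_k,z\rangle|\ge\sqrt y\Big(\frac{\sqrt3}2|x_1|-\frac12\sqrt h\Big)\ge\frac{\sqrt3-1}{2\sqrt2}\sqrt y>\frac{\sqrt y}4>\delta.$$
So the left side of (7) is again zero.

Now suppose that $h>1/2$. Put $\sigma^2=\sum_{i=2}^ka_ix_i^2$ and $b=2\sqrt2\,\delta/\sigma$. By (3), $\sigma^2\ge1/(4(k-1))$, and so $b^2\le32(k-1)\delta^2\le\kappa$. The variable $\langle w_k,z\rangle$ is a constant plus $\sum_ic_i\xi_i$, where $\|c\|=\sigma\sqrt y/2$. Fact A gives the first inequality in
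$$\Pr\big(|\langle w_k,z\rangle|<\delta\big)\le\frac b{\sqrt y}\le by+\frac{1-y}{1-\kappa}.$$
The second holds because $t\mapsto b/\sqrt t-bt-(1-t)/(1-\kappa)$ is convex and is nonpositive at $t=\kappa$ and $t=1$.

Jensen's inequality for $t^{-1/2}$, with weights $x_i^2/h$, gives $1/\sigma\le h^{-3/2}\sum_{i=2}^kx_i^2a_i^{-1/2}$. Therefore
$$by\le8\delta\sum_{i=2}^kz_i^2a_i^{-1/2}\le8\sqrt2\,\delta N_k^{1/2}\sum_{i=2}^kz_i^2\lambda_i^{-1/3}.$$
Since $8\sqrt2<12$, this proves (7).

Now let $k$ be chosen by Step 2. We show that $k$ satisfies the conditions of the theorem and that
$$\|B\|\le\frac3{1-\delta^2},\qquad\operatorname{tr}(BM)\le\frac{17K_\delta}{1-\delta^2},\tag{8}$$
which implies (6). By the choice of $k$, we have $\tau_k+8\delta N_k^{3/2}\le8K_\delta$. This settles the case $k=1$. If $k\ge2$, the objective is strictly smaller at $k$ than at $k-1$, so
$$\lambda_k>8\delta\big(N_k^{3/2}-N_{k-1}^{3/2}\big)\ge8\delta N_k^{1/2}\lambda_k^{2/3}.$$
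Thus $\lambda_k>0$ and $8\delta N_k^{1/2}\lambda_k^{-1/3}<1$. Since $N_k\ge(k-1)\lambda_k^{2/3}$, we get $64(k-1)\delta^2<1$ and hence $\kappa<33/64$. Consequently $\|B\|\le\max\{3/2,\,64/31\}<3$, and
$$\operatorname{tr}(BM)\le\tfrac{64}{31}\big(\tau_k+8\delta N_k^{3/2}\big)\le17K_\delta.\qquad\square$$

**Optimality for every spectrum.** The converse needs two lemmas. The first expresses $K_\delta$ as the value of an allocation problem.

**Lemma 1.** *Let $\psi(a)=\min\{1,\delta/\sqrt a\}$, with $\psi(0)=1$. Then*
$$K_\delta=\min\Big\{\sum_{i\ge2}\lambda_i\psi(a_i)\ :\ a_i\ge0,\ \sum_{i\ge2}a_i\le1\Big\}.$$
*Moreover, $K_\delta$ is a concave function of the matrix $M$.*

*Proof.* By rearrangement we may restrict to nonincreasing $a$. Let $k$ be the last index with $a_k>\delta^2$, or $k=1$ if there is none. The objective equals $\tau_k+\delta\sum_{i=2}^k\lambda_ia_i^{-1/2}$. Hölder's inequality gives
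$$N_k=\sum_{i=2}^k\big(\lambda_ia_i^{-1/2}\big)^{2/3}a_i^{1/3}\le\Big(\sum_{i=2}^k\lambda_ia_i^{-1/2}\Big)^{2/3},$$
so the objective is at least $K_\delta$. Conversely, given $k$, take $a_i=\lambda_i^{2/3}/N_k$ for $2\le i\le k$ and $a_i=0$ otherwise (take $a=0$ if $N_k=0$). The objective is then at most $\tau_k+\delta N_k^{3/2}$.

For nonincreasing $a$, put $b_1=0$ and $b_i=\psi(a_i)$ for $i\ge2$. The objective equals $\sum_{j<d}(b_{j+1}-b_j)\tau_j$, and its coefficients are nonnegative. Each $\tau_j$ is concave in $M$ by Fact B, and a minimum of concave functions is concave. $\square$

The second lemma realizes any symmetric law of attack directions by a classifier.

**Lemma 2.** *Let $0<\delta'<\delta<1$, and let $\mu$ be a law on the unit sphere that is invariant under $z\mapsto-z$. There is an instance with $U\sim\mu$ and $\rho=1$ such that every $u=(\epsilon/\delta)w$ with $\|w\|\le1$ satisfies*
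$$\max\{F_\pm(u),2F(u)\}\le1-L_{\delta'}(w).$$
*Its classifier does not depend on $\mu$. Its attack is the minimum-norm adversarial perturbation and has norm $\epsilon$.*

*Proof.* Let $R=\epsilon/(2\delta(\delta-\delta'))$. Set $f(x)=1$ if $\|x\|<R+\epsilon$, and $f(x)=2$ otherwise. Take $X=RU$ and $\mathcal A(X)=\epsilon U$. If $\langle z,U\rangle\ge\epsilon$, then $\|X+z\|\ge R+\epsilon$. So the halfspace assumption holds and $\rho=1$.

If $f(X+u)\neq f(X)$, expanding $\|X+u\|^2\ge(R+\epsilon)^2$ gives $2R\langle U,u\rangle\ge2R\epsilon-\epsilon^2/\delta^2$. This means $\langle U,w\rangle\ge\delta'$. Applying this to $u$ and $-u$ bounds $F_\pm(u)$, and the symmetry of $\mu$ gives the bound on $2F(u)$. $\square$

**Theorem 2.** *For every spectrum $\lambda$ and every $0<\delta<1$, there is an instance with spectrum $\lambda$ and $\rho=1$ on which every $u$ with $\|u\|\le\epsilon/\delta$ satisfies*
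$$\max\{F_\pm(u),2F(u)\}\le1-\frac1{28}\min\Big\{1,\frac{K_\delta}{1-\delta^2}\Big\}.$$

*Proof.* Write $\Lambda_\delta=\min\{1,K_\delta/(1-\delta^2)\}$. For each $\delta$ we construct a symmetric law with second moment matrix $\operatorname{diag}(\lambda)$ such that $L_\delta(w)\ge\Lambda_\delta/27$ whenever $\|w\|\le1$. Since $\Lambda_\delta$ is continuous in $\delta$, the theorem follows by applying Lemma 2 to the law constructed for a slightly smaller $\delta'$.

We first note that if $\theta$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then
$$\Pr(|\theta_1|<t)\ge\tfrac13\min\{1,t\sqrt n\}.\tag{9}$$
For $n=2$ and $t\le 1$, the probability is $\frac2\pi\arcsin t\ge2t/\pi$. For $n\ge3$, the density of $|\theta_1|$ is nonincreasing, so the probability is concave in $t$. It vanishes at $0$, and by Markov's inequality it is at least $2/3$ at $t=\sqrt{3/n}$. This gives (9).

*First construction.* Let $J=\lfloor\log_2d\rfloor$. Define the disjoint blocks $I_1=\{1,2\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $2\le j\le J$. Their sizes $n_j$ satisfy $n_j\ge2$ and $2n_j\ge2^j$.

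With probability $n_j\lambda_{2^j}$, let $U$ be uniform on the unit sphere of $\mathbb R^{I_j}$. This contributes $\lambda_{2^j}\le\lambda_i$ to the diagonal entry of each $i\in I_j$. For every $i\le d$, split the remaining part of $\lambda_i$ equally between atoms at $e_i$ and $-e_i$. The result is a symmetric probability law with second moment matrix $\operatorname{diag}(\lambda)$.

Given $w$, let $t_j$ be the norm of its restriction to $I_j$. Set $a_i=t_j^2/2^j$ for $2^j\le i<2^{j+1}$, $i\le d$. Then $\sum a_i\le1$. By Lemma 1 and (9),
$$K_\delta\le\sum_{j=1}^J2^j\lambda_{2^j}\min\Big\{1,\frac{\delta2^{j/2}}{t_j}\Big\}\le2\sqrt2\sum_{j=1}^Jn_j\lambda_{2^j}\min\Big\{1,\frac{\delta\sqrt{n_j}}{t_j}\Big\}\le6\sqrt2\,L_\delta(w).$$
So $L_\delta(w)\ge K_\delta/9$, which suffices when $\delta^2\le2/3$. It also suffices when $\delta^2>2/3$ and $\tau_1>1/2$, because then $K_\delta>1/3$ by (2). The case $\tau_1=0$ is trivial.

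*Second construction.* It remains to treat $\delta^2>2/3$ and $0<\tau_1\le1/2$. Let $y=\max\{\tau_1,2(1-\delta^2)\}$. Both $y$ and $1-y$ are less than $\delta^2$. With probability $\tau_1/y$, let
$$U=\sigma_1\sqrt{1-y}\,e_1+\sigma_2\sqrt y\,e_I,$$
where $\sigma_1,\sigma_2,I$ are independent, the $\sigma$'s are uniform signs, and $\Pr(I=i)=\lambda_i/\tau_1$ for $i\ge2$. Otherwise let $U=\pm e_1$ with a uniform sign. The second moment matrix is again $\operatorname{diag}(\lambda)$.

In the first case, given $I$, the quantity $\langle w,U\rangle^2$ depends only on $\sigma_1\sigma_2$. Its mean is $(1-y)w_1^2+yw_I^2<\delta^2$, where $w_1,w_I$ denote coordinates of $w$. So it is below $\delta^2$ with probability at least $1/2$. By (2), $L_\delta(w)\ge\tau_1/(2y)\ge\Lambda_\delta/4$. $\square$

**Few test examples.** From now on $U_1,\dots,U_m$ are independent copies of $U$. Inequality (7) holds for every unit vector $z$, so the empirical eigenvectors need not be close to the true ones. A one-sided comparison of $M$ with $\hat M$ is enough.

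**Lemma 3.** *There is a random matrix $W\succeq0$ with $M\preceq6\hat M+W$ and $\mathbb E\operatorname{tr}W\le18H_{m/4}$.*

*Proof.* Let $P$ be the projection on the span of some of the $v_i$, and let $Q=I-P$. Since $PU_j=U_j-QU_j$, we have
$$P\hat MP\preceq2\hat M+2Q\hat MQ.\tag{10}$$

If $\tau_1<1/m$, take $P=v_1v_1^T$. Then
$$M\preceq P+QMQ=P\hat MP+(1-v_1^T\hat Mv_1)P+QMQ.$$
By (10) we may take $W=2Q\hat MQ+QMQ+(1-v_1^T\hat Mv_1)P$. Its expected trace is $4\tau_1\le4e^{1/4}H_{m/4}$.

If $\tau_1\ge1/m$, let $P$ correspond to the eigenvalues $\lambda_i\ge1/m$. Work on the range of $P$, and put
$$V_j=PU_jU_j^TP,\qquad Z=\frac m3PMP-\sum_jV_j.$$
Since $0\preceq V_j\preceq I$, we have $e^{-V_j}\preceq I-(1-e^{-1})V_j$. Using $\log t\le t-1$, we get $\log\mathbb Ee^{-V_j}\preceq-(1-e^{-1})PMP$. Let $Z_+$ be the positive part of $Z$. As $1-e^{-1}-\frac13>\frac14$, Fact C gives
$$\mathbb E\operatorname{tr}Z_+\le\mathbb E\operatorname{tr}e^Z\le\sum_{\lambda_i\ge1/m}e^{-m\lambda_i/4}.$$

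Extend $Z$ by zero to $\mathbb R^d$. Then $M=3P\hat MP+3Z/m+QMQ$, so by (10) we may take $W=6Q\hat MQ+QMQ+3Z_+/m$. Since $7e^{1/4}<9$,
$$\mathbb E\operatorname{tr}W\le7\sum_{\lambda_i<1/m}\lambda_i+\frac3m\sum_{\lambda_i\ge1/m}e^{-m\lambda_i/4}\le9\sum_{i=1}^d\min\Big\{\lambda_i,\frac1m\Big\}e^{-m\lambda_i/4}.$$
In the last sum, the terms with $i\ge2$ add up to at most $H_{m/4}$. The first term is at most $\tau_1e^{-m\lambda_1/4}\le H_{m/4}$. $\square$

**Theorem 3.** *Let $\lambda$ be any spectrum, $0<\delta<1$ and $m\ge1$.*

*(a) On every instance with spectrum $\lambda$, the output $u$ of Algorithm 1 satisfies*
$$\mathbb E\,F_\pm(u)\ge\rho-\frac{102K_\delta+54H_{m/4}}{1-\delta^2}.$$

*(b) Suppose $d\ge m+3/\delta^2$. Consider any randomized algorithm that is given $f$, $\lambda$ and $m$ independent pairs $(X_j,\mathcal A(X_j))$, and returns $u$ with $\|u\|\le\epsilon/\delta$. There is an instance with spectrum $\lambda$ and $\rho=1$ on which*
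$$\mathbb E\max\{F_\pm(u),2F(u)\}\le1-\frac1{70}\min\Big\{1,\frac{K_\delta+H_{2m}}{1-\delta^2}\Big\}.$$

*Proof.* Write $u=(\epsilon/\delta)w$.

(a) The proofs of (7) and (8) use only that $M$ is positive semidefinite with trace $1$. They therefore apply to $\hat M$ and the corresponding matrix $\hat B$. Given the sample, Lemma 3 yields
$$\mathbb E_\xi L_\delta(w)\le\operatorname{tr}(\hat BM)\le6\operatorname{tr}(\hat B\hat M)+\|\hat B\|\operatorname{tr}W\le\frac{102K_\delta(\hat M)+3\operatorname{tr}W}{1-\delta^2}.$$
By the concavity in Lemma 1, $\mathbb EK_\delta(\hat M)\le K_\delta(M)$. Take expectations and use (4).

(b) Let $O$ be a Haar-distributed orthogonal matrix. Let $U=\pm Oe_I$, with a uniform sign and $\Pr(I=i)=\lambda_i$. Apply Lemma 2 with $\delta'^2=2\delta^2/3$. The classifier does not depend on $O$.

Condition on the sampled indices and signs, on the sampled columns of $O$, and on the randomness of the algorithm. Then $w$ is fixed. Each unsampled column $Oe_i$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Markov's inequality,
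$$\Pr\big(|\langle w,Oe_i\rangle|\ge\delta'\big)\le\frac1{(d-m)\delta'^2}\le\frac12.$$
Hence $\mathbb EL_{\delta'}(w)\ge\frac12\sum_i\lambda_i(1-\lambda_i)^m\ge\frac12H_{2m}$. Here we used $\lambda_i\le1/2$ for $i\ge2$, and $1-t\ge e^{-2t}$ on $[0,1/2]$. The same lower bound then holds for some fixed $O$.

Using either this instance or that of Theorem 2, we force a loss of at least $D=\max\{\Lambda_\delta/28,\,H_{2m}/2\}$. If $\delta^2\le1/2$, the minimum in the statement is at most $\Lambda_\delta+2H_{2m}\le32D$. If $\delta^2>1/2$, then $H_{2m}\le\tau_1\le\sqrt2K_\delta$ by (2), and the minimum is at most $(1+\sqrt2)\Lambda_\delta\le70D$. $\square$

Part (a) has a simple consequence. Since $te^{-mt}\le t^{2/3}m^{-1/3}$, splitting $H_m$ at the index that attains $K_\delta$ gives
$$H_m\le K_\delta+K_\delta^{2/3}(m\delta^2)^{-1/3}\le2K_\delta+\frac1{m\delta^2}.$$
So for $\delta\le1/2$, Algorithm 1 loses $O(K_\delta+1/(m\delta^2))$ on every instance.

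**Small fooling rates.** When $K_\delta$ is of constant order, the results above do not determine the fooling rate itself. We now fix a target rate $p\in(0,1)$ and ask for the norm that guarantees it.

Let $s_k=\sum_{i\le k}\lambda_i$, with $\lambda_i=0$ for $i>d$. Put $\ell=\ln(e/p)$. Let $k$ be the least integer with $k\ge\ell$ and $s_k\ge p$, and define
$$\Delta(p)=\sqrt{\ell\,s_k/k}.$$

**Theorem 4.** *Let $\lambda$ be any spectrum, and let $p,\eta\in(0,1)$.*

*(a) Suppose $0<\delta\le\eta^2\Delta(p)/16$. Let $w$ be a uniform unit vector in the span of the top $\min\{k,d\}$ eigenvectors of $M$. On every instance with spectrum $\lambda$,*
$$\mathbb E\,F_\pm\big((\epsilon/\delta)w\big)\ge(1-\eta)p-(1-\rho).$$
*The same holds with the eigenvectors of $\hat M$ if $m\ge128\,\eta^{-2}(k/s_k)\ln(e/s_k)$.*

*(b) Suppose $4\Delta(p)/\eta<\delta<1$. There is an instance with spectrum $\lambda$ and $\rho=1$ on which $\max\{F_\pm(u),2F(u)\}\le(1+\eta)p$ whenever $\|u\|\le\epsilon/\delta$.*

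*Proof.* Write $s=s_k$ and $\Delta=\Delta(p)$.

(a) Put $\alpha=\eta/4$, so that $\delta\le\alpha^2\Delta$. Let $n=\min\{k,d\}\ge2$, and let $P$ be the projection on the chosen subspace. If $z$ is a unit vector with $\|Pz\|^2=y$, then $\langle w,z\rangle$ has the law of $\sqrt y\,\theta_1$, where $\theta$ is uniform on the unit sphere of $\mathbb R^n$. Let $g(y)=\Pr(\sqrt y\,|\theta_1|\ge\delta)$. We claim that
$$g(y)\ge(1-\alpha)^2\,\frac ps\,(y-\alpha s)\qquad(0\le y\le1).\tag{11}$$

We may assume $y\ge\alpha s$. Then $a:=\delta^2/(\alpha^2y)\le\alpha^2\ell s/(ky)\le\alpha<1/2$. Write $\theta_1=\sqrt h\cos\omega$, where $h=\theta_1^2+\theta_2^2$. The angle $\omega$ is uniform and independent of $h$, and $\Pr(h\ge a)=(1-a)^{(n-2)/2}\ge e^{-ka}$. Also $\Pr(|\cos\omega|\ge\alpha)\ge1-\alpha$. Therefore
$$g(y)\ge(1-\alpha)e^{-ka}\ge(1-\alpha)\exp(-\alpha^2\ell s/y).$$

Let $r=py/s\le1$. If $y\le s$, then $r\le p$ and $s/y\le1/\alpha$, so $\ell s/y\le\alpha^{-1}\ln(e/r)$. If $y>s$, then $r>p$. Since $t\ln(e/t)$ increases on $(0,1]$, we then have $\ell s/y=p\ln(e/p)/r\le\ln(e/r)$. In both cases $g(y)\ge(1-\alpha)(r/e)^\alpha\ge(1-\alpha)^2r$, which proves (11).

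It now suffices to show that
$$\mathbb E\operatorname{tr}(PM)\ge(1-\alpha)s.\tag{12}$$
Indeed, averaging (11) over $y=\|PU\|^2$ then gives $1-\mathbb EL_\delta(w)\ge(1-\alpha)^2(1-2\alpha)p\ge(1-\eta)p$, and (4) applies.

Inequality (12) is immediate if $P$ comes from $M$ or if $k\ge d$. Otherwise put $\gamma=e^\alpha-1$ and $Z=m(\alpha\hat M-\gamma M)$. Since $\mathbb Ee^{\alpha UU^T}=I+\gamma M$, Fact C gives $\mathbb E\operatorname{tr}e^Z\le d$. As in [8], consider the nonnegative convex function $\phi(t)=e^t-1-t$. We obtain
$$\mathbb E\operatorname{tr}\phi(Z)\le m(\gamma-\alpha)\le\alpha^2m.$$

Let $\zeta$ be the expected average of the $k$ largest eigenvalues of $Z$, and put $T=\alpha^2m/k$. Jensen's inequality gives $\phi(\zeta)\le T$. Since $\phi(t)\ge e^t/2-1$, it follows that $\zeta\le\ln(2+2T)$.

By hypothesis $T\ge T_0:=(8/s)\ln(e/s)$. The function $\ln(2+2T)/T$ is decreasing, and $\ln(2+2T_0)\le\ln(18/s^2)\le4\ln(e/s)$. Hence $\zeta/T\le s/2$. Fact B gives both $\mathbb E\operatorname{tr}(PZ)\le k\zeta$ and $\mathbb E\operatorname{tr}(P\hat M)\ge s$. Therefore
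$$\mathbb E\operatorname{tr}(PM)\ge\frac\alpha\gamma\Big(s-\frac{\alpha\zeta}T\Big)\ge\Big(1-\frac\alpha2\Big)^2s,$$
which proves (12).

(b) We may assume $(1+\eta)p<1$. Put $\delta'=4\Delta/\eta$. By Lemma 2, it suffices to find a symmetric law with second moment matrix $\operatorname{diag}(\lambda)$ such that $\Pr(|\langle w,U\rangle|\ge\delta')\le(1+\eta)p$ for all $\|w\|\le1$. We use two estimates. First, $\lambda_k\le s/k=\Delta^2/\ell$. Second, $2e^{-2\ell/\eta}\le\eta p$, because $2\ell/\eta\ge\ell+\ln(2/\eta)$. Let $\sigma_i$ be independent uniform signs.

If $k=\lceil\ell\rceil$, take $U=\sum_i\sigma_i\sqrt{\lambda_i}\,e_i$. Since $k\le2\ell$, the first $k$ coordinates contribute at most $\sqrt s\le\sqrt2\Delta\le\delta'/2$ to $|\langle w,U\rangle|$. The others form a signed sum of variance at most $\Delta^2/\ell$. By Fact D, its absolute value reaches $\delta'/2$ with probability at most $2e^{-2\ell/\eta^2}\le\eta p$.

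If $k>\lceil\ell\rceil$, then $s_{k-1}<p$, so $t:=1-s_{k-1}>1-p>\eta/2$. For each $i<k$, let $U=\sigma_ie_i$ with probability $\lambda_i$. With the remaining probability $t$, let $U=\sum_{i\ge k}\sigma_i\sqrt{\lambda_i/t}\,e_i$. In this last case $\langle w,U\rangle$ has variance at most $2\Delta^2/(\eta\ell)$. By Fact D,
$$\Pr\big(|\langle w,U\rangle|\ge\delta'\big)\le s_{k-1}+2e^{-4\ell/\eta}\le(1+\eta)p.\qquad\square$$

Thus, for $\rho=1$, the norm that guarantees fooling rate $p$ is $\epsilon/\Delta(p)$, up to a factor $1\pm\eta$ in the rate and a factor depending only on $\eta$ in the norm. This remains true when the range of $\delta$ in (b) is empty, since a perturbation of norm below $\epsilon$ fools no input in Lemma 2.

## 5 Examples and Comparison

We compare the guarantees on two families of spectra, with $\rho=1$ and $d$ sufficiently large. We report no experiments.

**Power-law spectra.** Let $\lambda_i\propto i^{-\beta}$ for a fixed $\beta>1$. Then $\tau_k\asymp k^{1-\beta}$ for $k\le d/2$. For $k\ge2$, the quantity $N_k^{3/2}$ has order $k^{3/2-\beta}$, $\log^{3/2}k$ or $1$, according as $\beta$ is below, equal to or above $3/2$. Minimizing over $k$ gives the following orders of loss as $\delta\to0$.

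| Method | $1<\beta<3/2$ | $\beta=3/2$ | $\beta>3/2$ |
|---|---|---|---|
| Top eigenvector [9] | $1$ | $1$ | $1$ |
| Uniform in a top eigenspace, bound (1) from [3, 14] | $\delta^{\frac{2\beta-2}{2\beta-1}}$ | $\delta^{1/2}$ | $\delta^{\frac{2\beta-2}{2\beta-1}}$ |
| Weighted-SVD (optimal) | $\delta^{2\beta-2}$ | $\delta\log^{3/2}(1/\delta)$ | $\delta$ |

A better analysis of the earlier methods cannot close these gaps. Let $U=\pm e_i$ with probability $\lambda_i$, and use Lemma 2. The top eigenvector has $L_\delta=\tau_1$. By (9), a uniform direction in the span of the top $k\ge2$ eigenvectors has $\mathbb EL_\delta\ge\tau_k+\frac{\lambda_1}3\min\{1,\delta\sqrt k\}$.

For $\beta=2$, a small loss $q$ requires norm $\Theta(\epsilon/q)$, whereas (1) needs $\Theta(\epsilon/q^{3/2})$. Since $H_m\asymp m^{-1/2}$, Theorem 3 shows that $\Theta(q^{-2})$ test examples are necessary and sufficient.

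**Flat spectra.** Let $\lambda_1=\dots=\lambda_r=1/r$ with $r\ge2$. The main theorem of [9] guarantees a fooling rate of at most $1/r$, and its sampling theorem does not apply because there is no eigengap. Here $K_\delta\asymp\min\{1,\delta\sqrt r\}$ and $H_m\asymp e^{-m/r}$. For a small loss $q$, the optimal norm is therefore $\Theta(\epsilon\sqrt r/q)$, which shows that the bound of [14] is tight in this case. The optimal number of examples is $\Theta(r\log(1/q))$.

## 6 Discussion

**Directions and vectors.** We always have $F(u)+F(-u)\ge F_\pm(u)$. Multiplying $u$ by one random sign, the same for all inputs, therefore turns each of our guarantees for $F_\pm$ into the same guarantee for $2F$. Our converses are already stated for $2F$. In particular, for $\rho=1$, the best fooling rate of a single vector that the spectrum can guarantee is
$$\frac12-\Theta\Big(\min\Big\{1,\frac{K_\delta}{1-\delta^2}\Big\}\Big).$$

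**Expectation and probability.** Theorems 1 and 3(a) bound the mean of the nonnegative variable $L_\delta(w)$. By Markov's inequality, a single run loses at most $t$ times the stated amount with probability at least $1-1/t$.

**Limitations.** Optimality refers to the worst instance with a given spectrum, and a particular network may admit better perturbations. The halfspace assumption is inherited from [9], although we need it only for $\|z\|\le\epsilon/\delta$. We have not optimized the constants, and we do not claim that the sample size in Theorem 4(a) is optimal.

## 7 Conclusion

The worst-case cost of making an attack universal is determined by the spectrum of its directions through $K_\delta$. The additional cost of seeing only $m$ examples is determined through $H_m$. One SVD, followed by a random combination of singular vectors with variances based on $\lambda_i^{2/3}$, attains both costs up to absolute constants in the loss and the sample size.

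## 8 Appendix

The proofs use the following published results.

**Fact A (Ball [1]).** Every hyperplane section of $[-\frac12,\frac12]^n$ has $(n-1)$-dimensional volume at most $\sqrt2$. Equivalently, if the $\xi_i$ are independent and uniform on $[-1,1]$ and $c\ne0$, then $\sum_ic_i\xi_i$ has density at most $1/(\sqrt2\|c\|)$.

**Fact B (Ky Fan [4]).** The sum of the $k$ largest eigenvalues of a symmetric matrix $Z$ is the maximum of $\operatorname{tr}(PZ)$ over orthogonal projections $P$ of rank $k$.

**Fact C (Tropp [19, Lemma 3.4], from Lieb's concavity theorem).** Independent bounded symmetric random matrices $Y_j$, some of which may be deterministic, satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{Y_j}\Big).$$
We use this together with the monotonicity of $\operatorname{tr}\exp$ in the semidefinite order.

**Fact D (Hoeffding's inequality; see [20, Section 2.2]).** If the $\sigma_i$ are independent uniform signs and $\sum_ic_i^2\le v$, then $\Pr(|\sum_ic_i\sigma_i|\ge t)\le2e^{-t^2/(2v)}$ for all $t>0$.
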